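\documentclass[12pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{fullpage}
\usepackage{mathtools}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\def\calQ{\mathcal{Q}}

\title{Aircraft routing: the price of absolute periodicity is quadratic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the periodic aircraft routing problem, the same lines of flying are operated every day, and each airplane must reach a maintenance base at least once every $\gamma$ days. A solution is absolutely periodic if each line is always followed by the same line. Meunier, Parmentier, and Tellache proved that every feasible instance with $\gamma\leq 4$ has such a solution, and left the larger values of $\gamma$ open.

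We determine, up to a constant factor, the maintenance interval that absolute periodicity requires in the worst case. First, every instance that is feasible for $\gamma$, whatever its size, has an absolutely periodic solution once the interval is extended to $48\gamma^2+O(\gamma\log\gamma)$ days. Second, for every $\gamma\geq5$, there is an instance that is feasible for $\gamma$ and on which absolutely periodic solutions need an interval of at least $\gamma^2/8-2$ days.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Aircraft routing}

An airline has to distribute its flights among its airplanes so that each airplane regularly spends a night at a maintenance base. In the model of Gopalan and Talluri~\cite{GT} and Talluri~\cite{T}, the flights are first grouped into \emph{lines of flying}, each being one day of work for one airplane, and the same lines are flown every day. The simplest plans fix once and for all which line comes after which. A general plan may instead change the connections from one night to the next. This paper measures how much is lost, in terms of maintenance, by using only plans of the first kind.

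\subsection{Periodicity}

We use the formulation of Meunier, Parmentier, and Tellache~\cite{MPT}. Let $D=(V,A)$ be an Eulerian directed graph with $m\geq1$ arcs, possibly with loops and parallel arcs, and let $B\subseteq V$. Vertices stand for airports, arcs for lines of flying, and the elements of $B$ are the \emph{bases}. For a positive integer $\gamma$, a \emph{$\gamma$-solution} consists of $m$ one-way infinite walks, one per airplane, with two properties:
\begin{itemize}
\item for every $j\geq1$, every arc is the $j$th arc of exactly one walk;
\item every walk meets $B$ infinitely often, and consecutive visits are at most $\gamma$ arcs apart.
\end{itemize}
The \emph{periodic aircraft routing problem} asks for a $\gamma$-solution, given $D$, $B$, and $\gamma$.

A solution is \emph{periodic} if every airplane repeats a closed walk, and \emph{strongly periodic} if every airplane repeats a closed trail. It is \emph{absolutely periodic} if moreover any two of these closed trails are equal or arc-disjoint. An absolutely periodic $\gamma$-solution is thus the same thing as a partition of $A$ into closed trails, each meeting $B$ at least once every $\gamma$ arcs. Talluri~\cite{T} showed that the existence of such a partition can be tested in polynomial time for $\gamma\leq4$. The result closest to ours is~\cite[Theorem~1.1]{MPT}: for $\gamma\leq4$, if there is a $\gamma$-solution, then there is an absolutely periodic $\gamma$-solution. The case $\gamma\geq5$ is raised there as an open question.

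For general $\gamma$, it is not clear a priori that the interval needed by absolutely periodic solutions can be bounded independently of $D$. We prove that it is at most quadratic in $\gamma$.

\begin{theorem}\label{thm:upper}
There is a function $\Gamma(\gamma)=48\gamma^2+O(\gamma\log\gamma)$ such that, for every $\gamma\geq1$, every pair $(D,B)$ with a $\gamma$-solution has an absolutely periodic $\Gamma(\gamma)$-solution.
\end{theorem}

This order of growth is optimal, even for the larger class of strongly periodic solutions.

\begin{theorem}\label{thm:lower}
For every $\gamma\geq5$, there is a pair $(D,B)$ with $|B|=1$ that has a $\gamma$-solution, and has no strongly periodic $\gamma'$-solution with $\gamma'<\gamma^2/8-2$.
\end{theorem}

The worst-case interval under absolute periodicity is therefore $\Theta(\gamma^2)$. In particular, the theorem of~\cite{MPT} does not extend to all $\gamma$, even if the interval may be multiplied by a constant. We do not determine the best leading constant, nor the exact worst case for small values such as $\gamma=5$, and we make no claim about running times.

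\subsection{Method and related work}

Theorem~\ref{thm:upper} is proved in two steps. Section~\ref{sec:skeleton} partitions $A$ into trails of length $O(\gamma)$ that branch like binary trees, so that an airplane far from the bases can be steered to many different places. Section~\ref{sec:upper} selects, among these places, well-separated starting points of short walks to the bases. Each such walk disturbs at most $\gamma$ trails, which accounts for the quadratic term. Theorem~\ref{thm:lower} is proved in Section~\ref{sec:lower}.

The first step is a lexicographic exchange argument, a type of argument familiar from Gy\H{o}ri's work on connected partitions~\cite{G}. The second relies on Haxell's theorem on independent transversals~\cite{H}. A related rounding question was studied for confluent flows by Chen, Kleinberg, Lov\'asz, Rajaraman, Sundaram, and Vetta~\cite{CKLRSV}. We use none of their results, but our lower bound shares with their hardness construction the idea of forcing an additional load at each level of a binary tree.

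\section{Skeletons}\label{sec:skeleton}

Throughout Sections~\ref{sec:skeleton} and~\ref{sec:upper}, we assume that $(D,B)$ has a $\gamma$-solution. All walks and trails are directed.

\subsection{An intermediate graph}

A \emph{skeleton} is a directed graph $G$ whose vertex set is the disjoint union of $B$ and a set $U$, and whose arcs, called \emph{pieces}, are colored red or blue. It comes with a map $\lambda\colon B\cup U\to V$ that fixes every base and sends $U$ into $V\setminus B$. Each piece $p$, say from $u$ to $u'$, comes with a possibly empty trail $D_p$ of $D$ from $\lambda(u)$ to $\lambda(u')$, with no inner vertex in $B$. We require the following.
\begin{enumerate}[label=(S\arabic*)]
\item\label{S1} The trails $D_p$ partition $A$, and each has at most $8\gamma$ arcs.
\item\label{S2} Each vertex of $U$ has equal in- and outdegrees, at most $2$, and more red pieces leave it than enter it.
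\item\label{S3} For each $v\in V$, at most $2\deg_D^+(v)$ pieces have their tail in $\lambda^{-1}(v)$, and at most $2\deg_D^+(v)$ have their head there.
\end{enumerate}
Informally, an airplane is on a blue piece while it comes from a base, and on a red piece while it heads for one.

\begin{proposition}\label{prop:skeleton}
There exists a skeleton.
\end{proposition}

\subsection{A cut condition}

The $\gamma$-solution is used only through the next lemma.

\begin{lemma}\label{lem:cover}
There are an integer $N\geq1$ and a multiset $\calQ$ of walks from $B$ to $B$, each with at most $\gamma$ arcs and no inner vertex in $B$, that together traverse every arc exactly $N$ times.
\end{lemma}

\begin{proof}
By~\cite[Proposition~2.1]{MPT}, a pair with a $\gamma$-solution has a periodic $\gamma$-solution. Let $N$ be a common period of its walks. Over $N$ days, each airplane follows a closed walk, and each arc is flown $N$ times. Cut these closed walks, read cyclically, at their visits to $B$.
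\end{proof}

We fix $N$ and $\calQ$, and reduce the degrees with a standard network of switches. Let $v\notin B$ have outdegree $k\geq3$. Replace $v$ by $k$ directed paths, or \emph{wires}, the $i$th of which begins with the $i$th arc entering $v$ and ends with the $i$th arc leaving $v$. For each pair $i<j$, wires $i$ and $j$ share one new vertex, and each wire meets its new vertices in the lexicographic order of the pairs. Every bijection from the entering arcs to the leaving arcs is realized by $k$ paths that partition the arcs of the wires. Indeed, at most one exchange at a vertex $(1,j)$ puts the correct path on wire $1$, then at most one exchange at a vertex $(2,j)$ does so for wire $2$, and so on.

Let $D'=(V',A')$ be the result of all these replacements. We have $A\subseteq A'$, and every vertex of $V'\setminus B$ has equal in- and outdegrees, either $1$ or $2$. The \emph{weight} of a walk of $D'$ is the number of its arcs that belong to $A$. For $X\subseteq V'$, let $w(X)$ be the number of arcs of $A$ with an endpoint in $X$, and let $\delta^+(X)$ be the set of arcs of $D'$ leaving $X$.

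\begin{lemma}\label{lem:cut}
Every nonempty $X\subseteq V'\setminus B$ satisfies $|\delta^+(X)|\geq1$ and $w(X)\leq\gamma|\delta^+(X)|$.
\end{lemma}

\begin{proof}
At a replaced vertex, the pairs of consecutive arcs used by $\calQ$ form an $N$-regular bipartite multigraph between entering and leaving arcs. By K\H{o}nig's theorem, it splits into $N$ perfect matchings. Realizing each of them on the wires turns $\calQ$ into a family of walks of $D'$, of weight at most $\gamma$, that traverse every arc of $D'$ exactly $N$ times. Some of these walks meet $X$, and each one that does must leave $X$. So there are at most $N|\delta^+(X)|$ of them, while their total weight is at least $Nw(X)$.
\end{proof}

\subsection{Existence: proof of Proposition~\ref{prop:skeleton}}

Given a red--blue coloring of $A'$ and a vertex $v\notin B$, let $t(v)$ be the number of red arcs leaving $v$ minus the number of red arcs entering $v$. Given also $Z\subseteq V'\setminus B$, call a vertex a \emph{stop} if it is in $B\cup Z$ or satisfies $t(v)\geq1$. A \emph{$Z$-configuration} consists of
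\begin{itemize}
\item a coloring with $t(v)\geq0$ for all $v\notin B$;
\item a partition of $A'$ into nonempty monochromatic trails of weight at most $8\gamma$, whose ends are stops and whose inner vertices are not.
\end{itemize}
We call these trails pieces as well. The two ends of a piece may coincide.

\begin{lemma}\label{lem:config}
There exists a $\varnothing$-configuration.
\end{lemma}

\begin{proof}
For $Z=V'\setminus B$, a configuration is obtained by coloring all arcs red and making each arc a piece. Let $Z$ be inclusionwise minimal such that a $Z$-configuration exists, and suppose that $Z$ contains a vertex $x$. All configurations below are $Z$-configurations. By minimality of $Z$, each of them has $t(x)=0$.

We say that a red arc \emph{points} from its tail to its head, and a blue arc from its head to its tail. A piece \emph{runs} in the direction in which its arcs point. At a vertex $v\notin B$ of outdegree $k$, exactly $k+t(v)$ arcs point away from $v$, and $k-t(v)$ point to $v$. Changing the color of a piece that runs from $u$ to $v\neq u$ raises $t(v)$ by one and lowers $t(u)$ by one (where these are defined), and changes no other value of $t$.

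Two configurations \emph{agree on} $X\subseteq V'\setminus B$ if they give the same color to each arc with an endpoint in $X$, and if their pieces use the same pairs of consecutive arcs at each vertex of $X$ that is not a stop.

\smallskip\noindent\emph{Choice of a configuration.}
We define distinct vertices $v_1,v_2,\ldots$ outside $B$, and configurations $\sigma_0,\sigma_1,\ldots$. Write $X_j\coloneqq\{v_1,\ldots,v_j\}$. The configuration $\sigma_0$ is arbitrary, and $v_1\coloneqq x$. For $j\geq2$, choose $v_j\notin B\cup X_{j-1}$ by either of the following rules, applied to $\sigma_{j-1}$.
\begin{enumerate}[label=(\alph*)]
\item\label{ra} Some arc points from $v_j$ to a vertex of $X_{j-1}$.
\item\label{rb} The vertex $v_j$ is the first vertex outside $X_{j-1}$ on a piece running from some $u\in X_{j-1}$, where $u$ was chosen by rule~\ref{ra} and has $t(u)\geq1$.
\end{enumerate}
For $j\geq1$, once $v_j$ is chosen, let $\sigma_j$ maximize $t(v_j)$ among the configurations that agree with $\sigma_{j-1}$ on $X_{j-1}$. The process ends when no rule applies. Let $X$ and $\sigma$ be the last set and the last configuration. Since $\sigma$ agrees with $\sigma_j$ on $X_j$, for every $j$,
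\begin{equation}\label{eq:max}
\text{$\sigma$ maximizes $t(v_j)$ among the configurations agreeing with $\sigma$ on $X_{j-1}$.}
\end{equation}
From now on we work in $\sigma$. Let $K$ be the set of vertices chosen by rule~\ref{ra} that have $t\geq1$.

\smallskip\noindent\emph{Claim 1. No arc points from outside $X$ into $X$.}
Since rule~\ref{ra} does not apply, such an arc would point from a base to some $v_j$. Cut all pieces at $v_j$, so that this arc becomes a piece, and change its color. The result is a configuration that contradicts~\eqref{eq:max}.

\smallskip\noindent\emph{Claim 2. Each $u\in K$ has $t(u)=1$, and the pieces with an end at $u$ have total weight greater than $8\gamma$.}
Let $j$ be the least index such that $v_j$ lies on a piece running from $u$. Since $u$ is a stop chosen by rule~\ref{ra}, we have $u\notin X_j$. Cut all pieces at $v_j$, and change the color of one piece that now runs from $u$ to $v_j$. This raises $t(v_j)$ and keeps $t\geq0$. By the choice of $j$, it changes nothing on $X_{j-1}$. If $u$ is still a stop, then~\eqref{eq:max} is contradicted. Hence $u\notin Z$, and $t(u)$ was $1$ and is now $0$.

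Suppose that the pieces with an end at $u$ had total weight at most $8\gamma$. We concatenate the current pieces at $u$. In each color, as many of them enter $u$ as leave it. If none has both ends at $u$, we join them in pairs of the same color. Otherwise exactly one, say $p$, has both ends at $u$, because there are at most four ends at $u$ and the recolored piece has just one of them. The other two ends belong to an entering piece and a leaving piece of a common color. We give $p$ this color and concatenate the three pieces. As $p$ was a piece of $\sigma$ running from $u$, it avoids $X_{j-1}$. In both cases the new pieces have their ends at stops and have weight at most $8\gamma$. We obtain a configuration contradicting~\eqref{eq:max}, which proves the claim.

\smallskip\noindent\emph{Counting.}
Let $v_j$ be chosen by rule~\ref{rb}, from $u\in K$. The part of the piece between $u$ and $v_j$ is unchanged in all later configurations. If $t(v_j)\geq1$, then $v_j$ is a stop, so it is the other end of a piece of $\sigma$ running from $u$. Moreover $t(v_j)=1$, since some arc points to $v_j$. At most three pieces run from each $u\in K$, and $t(x)=0$, so $\sum_{v\in X}t(v)\leq4|K|$. By Claim~1, all arcs leaving $X$ are red and all arcs entering $X$ are blue. Therefore
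\[
|\delta^+(X)|=\sum_{v\in X}t(v)\leq4|K|\,,
\]
and $K\neq\varnothing$ by Lemma~\ref{lem:cut}.

A piece running to a vertex of $K$ has all its vertices in $X$, by Claim~1. A piece running from a vertex of $K$ has all its vertices in $X$, except possibly a base at its other end, since rule~\ref{rb} does not apply. So every arc of these pieces has an endpoint in $X$. As a piece has two ends, Claim~2 and Lemma~\ref{lem:cut} give
\[
8\gamma|K|<2w(X)\leq2\gamma|\delta^+(X)|\leq8\gamma|K|\,,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:skeleton}]
Take a $\varnothing$-configuration. Let $U$ be its set of stops outside $B$, and let $\lambda$ send each stop to the vertex of $D$ it comes from. Each piece $p$ gives an arc of $G$, and its arcs in $A$ form the trail $D_p$. Properties~\ref{S1} and~\ref{S2} hold by definition, and~\ref{S3} is clear for bases. For $v\notin B$, the sum of $t$ over the vertices coming from $v$ is at most the number of red arcs of $A$ leaving $v$. Hence $|\lambda^{-1}(v)|\leq\deg_D^+(v)$, which gives~\ref{S3}.
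\end{proof}

\section{Absolutely periodic solutions}\label{sec:upper}

Fix a skeleton $G$. By~\ref{S2}, each vertex of $U$ is of exactly one of three kinds.
\begin{itemize}
\item One red piece and one blue piece enter it, and two red pieces leave it. The two leaving pieces are the \emph{children} of the red entering piece.
\item Two blue pieces enter it, and one blue piece and one red piece leave it. The two entering pieces are the \emph{children} of the blue leaving piece.
\item All entering pieces are blue and all leaving pieces are red.
\end{itemize}
A \emph{leaf} is a red piece with its head in $B$ or a blue piece with its tail in $B$. Every other piece has exactly two children, of its own color, which we number $1$ and $2$. Every piece has at most one parent. A \emph{descent} of length $k$ is a sequence of pieces $p_0,\ldots,p_k$, each a child of the previous one. It is determined by $p_k$ and $k$. Descents may repeat pieces.

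Two pieces are \emph{adjacent} if they share an endpoint in $U$, and distances between pieces refer to this adjacency. A piece has at most six neighbors, so at most $7^r$ pieces lie within distance $r$ of it.

Set $d\coloneqq\lceil\log_2(8\gamma)\rceil$, and let $h$ be the least integer with $h\geq d$ and
\begin{equation}\label{eq:h}
33\gamma^2\bigl(7^{2d+1}\gamma+h+1\bigr)\leq2^{h-2}\,.
\end{equation}
Then $h$ depends only on $\gamma$, and $h=O(\log\gamma)$.

\subsection{Choosing short walks to the bases}

We give a \emph{reference arc} to each piece $z$ that has a parent. It is an arc of $D$ leaving the first vertex of $D_z$ if $z$ is red, and an arc entering the last vertex of $D_z$ if $z$ is blue. In both cases this vertex is not a base. By~\ref{S3}, we can arrange that every arc is the reference arc of at most four pieces. We also number from $1$ to $N$ the traversals of each arc by the walks of $\calQ$.

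An \emph{option} of a piece $p$ is a triple formed by $p$, a word in $\{1,2\}^h$, and an index $i\in\{1,\ldots,N\}$. The word describes a descent $p=p_0,\ldots,p_k$, which stops at a leaf or after $h$ steps, whichever comes first. The \emph{corridor} of the option is the set $\{p_j\colon d\leq j\leq k\}$.

The option also has a \emph{cluster}, which is empty if $p_k$ is a leaf. Otherwise, let $z\coloneqq p_h$, and consider the walk of $\calQ$ that makes the $i$th traversal of the reference arc of $z$. Let $Q$ be the part of this walk that begins with this traversal if $z$ is red, and the part that ends with it if $z$ is blue. The cluster consists of $z$ and all pieces $q$ such that $D_q$ contains an arc of $Q$. Since $Q$ has at most $\gamma-1$ arcs, a cluster has at most $\gamma$ pieces.

\begin{lemma}\label{lem:choice}
One can choose an option of each piece so that, for any two distinct chosen options, the clusters are at distance at least $2d+2$, and the cluster of each is disjoint from the corridor of the other.
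\end{lemma}

Here an empty cluster is at infinite distance from every set. The proof uses Haxell's theorem~\cite{H}: if the vertices of a graph of maximum degree at most $\Delta$, where $\Delta\geq1$, are partitioned into classes of size at least $2\Delta$, then some independent set contains one vertex of each class.

\begin{proof}[Proof of Lemma~\ref{lem:choice}]
Fix a piece $q$. We first count the options whose cluster contains $q$. An option with a nonempty cluster is determined by $z$ and $i$, so at most $N$ of them have $z=q$. At most $8\gamma N$ walks of $\calQ$ use an arc of $D_q$. Each of them makes at most $\gamma$ traversals, and each traversal serves at most four options. In total, at most $N+32\gamma^2N\leq33\gamma^2N$ options have $q$ in their cluster.

If $q=p_j$ in the descent of an option, then $q$ and $j$ determine $p_0$ and the first $j$ letters of the word. Hence at most $\sum_{j=d}^h2^{h-j}N\leq2^{h-d+1}N$ options have $q$ in their corridor.

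Join two options of different pieces by an edge if they violate the conclusion. By~\eqref{eq:h} and the choice of $d$, the degrees in this graph are at most
\[
\gamma\,7^{2d+1}\cdot33\gamma^2N+(h+1)\cdot33\gamma^2N+\gamma\cdot2^{h-d+1}N\leq2^{h-1}N\,.
\]
Every piece has $2^hN$ options, so Haxell's theorem applies.
\end{proof}

Fix such a choice. From now on, ``cluster'' means a nonempty cluster of a chosen option. A piece is \emph{marked} if it lies in a cluster. The \emph{gate} of a cluster is the first piece of the corresponding descent that lies in this cluster. It has the same color as $z$.

For a piece $q$, let $\rho(q)$ be the least length of a descent from $q$ whose last term is a gate or an unmarked leaf, and whose other terms are unmarked. Set $\rho(q)\coloneqq\infty$ if there is no such descent. For a cluster $H$, let $H^+$ consist of $H$ and of the unmarked non-leaf pieces both of whose children have a descent of length less than $d$ ending in $H$. A piece is \emph{free} if it lies in no set $H^+$.

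\begin{lemma}\label{lem:free}
Each set $H^+$ has at most $2\gamma$ pieces, and the sets $H^+$ of distinct clusters are at distance at least $2$. Every free piece $q$ satisfies $\rho(q)\leq h+1$.
\end{lemma}

\begin{proof}
Let $Y\supseteq H^+$ be the set of pieces with a descent, of any length, ending in $H$. Each piece of $Y\setminus H$ has a child in $Y$, and each piece of $H^+\setminus H$ has two. Parents being unique, we get $|Y\setminus H|+|H^+\setminus H|\leq|Y|$. Thus $|H^+|\leq2|H|\leq2\gamma$. The statement on distances holds because every piece of $H^+$ is within distance $d$ of $H$.

Let $q$ be free. If $q$ is a leaf, then $\rho(q)=0$, so assume it is not. If both children of $q$ had descents of length less than $d$ to marked pieces, these marked pieces would be within distance $2d$ of each other. They would lie in one cluster $H$, and $q$ would be in $H^+$. So some child $p$ has no such descent. Consider the descent of the chosen option of $p$. Its terms of index less than $d$ are unmarked, and the others lie in no cluster except possibly that of this option. Either its first marked term is a gate, or it has no marked term and ends at a leaf. Hence $\rho(p)\leq h$ and $\rho(q)\leq h+1$.
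\end{proof}

We now rearrange the arcs of each cluster so as to link its gate to a base.

\begin{lemma}\label{lem:rearrange}
Let $H$ be a cluster with gate $g$. There are a permutation $\pi$ of $H$ and a partition of the arcs of $\bigcup_{q\in H}D_q$ into closed trails and possibly empty trails $T_q$, $q\in H$, such that
\begin{itemize}
\item $T_q$ goes from the first vertex of $D_q$ to the last vertex of $D_{\pi(q)}$;
\item the head of $\pi(g)$ is in $B$ if $g$ is red, and the tail of $\pi^{-1}(g)$ is in $B$ if $g$ is blue.
\end{itemize}
\end{lemma}

\begin{proof}
Let $g$ be red; the other case follows by reversing all arcs. Let $z$ and $Q$ be as in the definition of $H$. Some walk in $\bigcup_{q\in H}D_q$ starts at the first vertex of $D_g$ and finishes with the last arc of $Q$: take $Q$ if $g=z$, and otherwise follow $D_g$ up to an arc of $Q$ and continue along $Q$. A shortest such walk is a trail, which we take as $T_g$. Its last arc enters $B$, so it is the last arc of $D_{g'}$ for some $g'\in H$ with head in $B$. Set $\pi(g)\coloneqq g'$.

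Remove the arcs of $T_g$ from $\bigcup_{q\in H}D_q$. Add a new vertex, with an arc to the first vertex of $D_q$ for each $q\in H\setminus\{g\}$, and an arc from the last vertex of $D_q$ for each $q\in H\setminus\{g'\}$. In- and outdegrees are now equal everywhere. Partition the arcs into closed trails, and cut these at the new vertex. Deleting the added arcs gives the other trails $T_q$, and the added arcs at their ends define the rest of $\pi$.
\end{proof}

For every unmarked piece $q$, we set $T_q\coloneqq D_q$ and $\pi(q)\coloneqq q$.

\subsection{Assembling the trails: proof of Theorem~\ref{thm:upper}}

Each non-leaf piece \emph{prefers} its child with the smaller value of $\rho$. In case of a tie, it prefers a child that lies on no closed descent, that is, on no descent of positive length with equal first and last terms. Such a child exists, because the parent map is injective on the pieces that lie on closed descents.

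At each vertex of $U$, we match the entering pieces with the leaving pieces. At a vertex of one of the first two kinds, the parent is matched with its preferred child, and the other two pieces with each other. At a vertex of the third kind, the matching is arbitrary. When the head of $\pi(q)$ is in $U$, the \emph{successor} of $q$ is the leaving piece matched there with $\pi(q)$.

The successor map is injective, and its image is the set of pieces with tail in $U$. It therefore partitions the pieces into maximal sequences, called \emph{open strings}, and into \emph{cyclic strings}. Concatenating the trails $T_q$ along a string gives a trail of $D$. This trail goes from $B$ to $B$ if the string is open, and it is closed if the string is cyclic.

\begin{lemma}\label{lem:strings}
For every open string, there are at most three clusters whose sets $H^+$ together contain all its marked terms, and all but at most $2h+4$ of its terms. Every cyclic string is contained in a single set $H^+$ and has a term in $H$.
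\end{lemma}

\begin{proof}
Let $q$ be unmarked with $\rho(q)$ finite, and suppose first that $q$ is red. If $q$ is a leaf, it ends its string. Otherwise its successor is its preferred child $c$. We have $\rho(c)=\rho(q)-1$, so $c$ is unmarked or a gate, and a red gate ends its string by Lemma~\ref{lem:rearrange}. By induction, the string ends $\rho(q)$ terms after $q$, and only the last of these terms can be marked.

Suppose now that $q$ is blue. If $q$ is a leaf, it starts its string. Otherwise it is preceded by $\pi^{-1}(c)$, where $c$ is its preferred child. Either $c$ is unmarked and $\pi^{-1}(c)=c$, or $c$ is a blue gate and $\pi^{-1}(c)$ starts the string. So the string starts $\rho(q)$ terms before $q$, and only the first of these terms can be marked.

Next, any sequence of consecutive non-free terms lies in a single set $H^+$. Indeed, if $q\in H^+$, then $\pi(q)\in H^+$, and the successor of $q$ is within distance $1$ of $\pi(q)$; we conclude by Lemma~\ref{lem:free}.

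Consider an open string. Delete its last free blue term, if any, with all earlier terms, and its first free red term, if any, with all later terms. By Lemma~\ref{lem:free}, at most $2h+4$ terms are deleted. Among them, only the first and last terms of the string can be marked. The remaining terms are consecutive and non-free, which proves the first statement.

A cyclic string has no free term, so it lies in one set $H^+$. Suppose that none of its terms is marked. Then each red term is followed by its preferred child, and each blue term is preceded by its preferred child. The string is thus monochromatic and, read forwards or backwards, it is a closed descent through preferred children. By the rule for ties, each term has a strictly smaller value of $\rho$ than the other child of its parent, hence a finite value. Then $\rho$ drops by one at each step of a closed descent, which is impossible.
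\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The set $A$ is partitioned into the trails of the open strings, which we call \emph{routes}, and closed trails coming from the cyclic strings and from Lemma~\ref{lem:rearrange}. By Lemma~\ref{lem:strings}, each of these closed trails is associated with one cluster $H$, and uses only arcs of $\bigcup_{q\in H^+}D_q$.

Fix a cluster $H$. The graph $\bigcup_{q\in H}D_q$ is weakly connected, since it contains the walk $Q$ defining $H$, and each $D_q$ meets $Q$. Consider the closed trails associated with $H$ and the routes whose strings have a term in $H$. Each of them meets this graph, and together they cover it, so their union is weakly connected. There is at least one route among them, by the second item of Lemma~\ref{lem:rearrange}. Hence, as long as one of these closed trails remains, one of them shares a vertex with one of these routes, and we insert it into that route. We do this for every cluster.

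The routes now partition $A$. A route has received arcs only from sets $H^+$ such that its string has a term in $H$. By Lemmas~\ref{lem:free} and~\ref{lem:strings}, its arcs lie in at most $6\gamma+2h+4$ of the trails $D_q$. By~\ref{S1}, its length is at most
\[
\Gamma(\gamma)\coloneqq8\gamma(6\gamma+2h+4)=48\gamma^2+O(\gamma\log\gamma)\,.
\]
Since $D$ is Eulerian, as many routes start at each base as end there. They can thus be chained into closed trails, which form an absolutely periodic $\Gamma(\gamma)$-solution.
\end{proof}

\section{Tightness: proof of Theorem~\ref{thm:lower}}\label{sec:lower}

This section uses none of the notation of Sections~\ref{sec:skeleton} and~\ref{sec:upper}. The construction rests on a cycle of odd length attached to a vertex that has one other entering arc and one other leaving arc. In a general solution, half of the passing airplanes may skip the cycle while the others fly it twice. In a strongly periodic solution, no airplane can skip it.

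Let $\gamma\geq5$ and $g\coloneqq\lfloor(\gamma-1)/2\rfloor$. For $1\leq i\leq g-1$, let $\ell_i$ be the largest odd integer not exceeding $g-i$. Take a complete binary tree whose leaves are at level $1$ and whose root $r$ is at level $g-1$. The graph $D$ has a single base $b$, and is built as follows.
\begin{itemize}
\item For each node $s$, at level $i$, create a vertex $u_s$ and a directed cycle $C_s$ of length $\ell_i$ through $u_s$, whose other vertices are new.
\item For each inner node $s$, with children $s'$ and $s''$, create a vertex $v_s$ and the arcs $(u_s,v_s)$, $(b,v_s)$, $(v_s,u_{s'})$, and $(v_s,u_{s''})$.
\item Add the arc $(b,u_r)$, and the arc $(u_s,b)$ for each leaf $s$.
\end{itemize}
This graph is connected. Every vertex other than $b$ has equal in- and outdegrees, hence so does $b$, and $D$ is Eulerian. We write $e_s$ for the only arc outside $C_s$ that enters $u_s$.

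\begin{lemma}\label{lem:feasible}
The pair $(D,\{b\})$ has a $\gamma$-solution.
\end{lemma}

\begin{proof}
Give each node a parity, so that siblings have opposite parities. Put one airplane on each arc on day $1$. On the night after day $j$, connect the arcs as follows.
\begin{itemize}
\item At $u_s$, if $j$ has the parity of $s$, the airplane arriving by $e_s$ skips $C_s$, and the other airplane starts a new lap of $C_s$. Otherwise, the former enters $C_s$ and the latter leaves it.
\item At $v_s$, the airplane coming from $u_s$ goes to the child whose parity is that of $j+1$, and the airplane coming from $b$ goes to the other child.
\item At all other vertices, the connections are arbitrary.
\end{itemize}
Every arc is then flown once a day. The cycles have odd lengths, so no airplane stays on one forever, and every airplane reaches $b$. An airplane that enters a cycle leaves it after exactly two laps.

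After leaving $b$, an airplane reaches some $u_s$, at a level $i$, within two arcs. It may fly two laps of $C_s$. By the second rule it then skips the cycles of all lower levels, and is back at $b$ after $2i-1$ further arcs. The total is at most $2i+1+2\ell_i\leq2g+1\leq\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:feasible}, it remains to bound $\gamma'$ from below for a strongly periodic $\gamma'$-solution. Each airplane repeats a closed trail through $b$. If this trail contains an arc of $C_s$, then it contains $e_s$ and all of $C_s$. Over a common period, each airplane flies all arcs of its trail equally often, and the fleet flies $e_s$ as often as each arc of $C_s$. Consequently, every trail containing $e_s$ also contains $C_s$. As it uses $e_s$ only once, it goes around $C_s$ immediately after $e_s$.

Consider a trail containing $e_r$. From this arc to its next visit to $b$, it passes through one vertex $u_s$ at each level and goes around each of the corresponding cycles. Using $\gamma\leq2g+2$, we obtain
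\[
\gamma'\geq\sum_{i=1}^{g-1}(\ell_i+2)=\frac{g(g+1)}2-1+\Bigl\lfloor\frac g2\Bigr\rfloor\geq\frac{(g+1)^2}2-2\geq\frac{\gamma^2}8-2\,.\qedhere
\]
\end{proof}

\end{document}
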